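\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\TSE}{\mathrm{TSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{What high-order metrics can reveal about the interactions of spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Entropic metrics of high-order interdependence are often read as evidence about the interactions that generate a system, but it is unclear which of these readings are justified. Here we study this question for finite, fully observed spin systems and for labelling-symmetric metrics, which are linear functions of a profile of average conditional mutual informations. We determine every linear constraint on the profile of an unfrustrated Ising model with $n$ parts and arbitrary fields. The constraints cut out a simplicial cone, whose share of all profile shapes is the reciprocal of a Catalan number. For single spins with supermodular interactions of order $m$, we prove that the supremum of the ratio of S-information to total correlation lies between $m$ and $\ee m$, and equals $m$ when $m\le4$. In contrast, frustrated pairwise couplings of unrestricted strength reproduce the average subset entropies of any distribution of $n$ bits to within $O(\sqrt{n\log n})$, with no hidden spins.
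\end{abstract}

\maketitle

A system can be of high order in two senses: its Hamiltonian may couple many units at once, or its statistics may contain dependencies that no small group of units displays~\cite{battiston,disentangling}. Experiments give access to the statistics, while explanations are usually sought in the Hamiltonian. A basic question for the study of high-order phenomena is therefore what the former can establish about the latter.

On the statistical side, Rosas, Gutknecht, Mediano, and Gastpar~\cite{conjugation} organised the labelling-symmetric entropic metrics by means of Han's basis~\cite{han} and of an entropic conjugation that reverses it. They also found numerically that ferromagnetic and frustrated spins leave different signatures in this basis. Published links to mechanisms have focused on individual metrics. Frustration was related to negative interaction information in spin triplets~\cite{matsuda,liardi}. Caprioglio \emph{et al.}~\cite{caprioglio} proved that it is needed for a negative O-information in Gaussian systems that are weakly coupled or have three variables, and observed the same in small Ising models. Group interactions have been seen to enhance synergy in simulations~\cite{robiglio}. These results do not say which signatures a given class of mechanisms can produce.

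Here we answer this question completely, at the level of linear constraints, for fully observed unfrustrated Ising models with arbitrary fields. The answer is a counterpart of Han's theorem that identifies every labelling-symmetric metric whose sign can certify frustration. We then show that two computationally cheap metrics give a lower bound on the order of the interactions among unfrustrated single spins, which is optimal up to a factor $\ee$. Finally, we show that no such bound survives at leading order in the system size once strong frustrated couplings are allowed. All proofs are given in the Appendix.

\vspace{.4cm}
\paragraph{Profiles and mechanisms.}

Consider a system $\bm X=(X_1,\dots,X_n)$ of finite random variables. We write $\bm X^{\bm a}$ for the variables with indices in $\bm a$, and $\bm X^{-\bm a}$ for the others. Let $r_k$ be the average of $H(\bm X^{\bm a})$ over all $|\bm a|=k$. The \emph{profile} of $\bm X$ is the vector $\bm u$ with entries
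\begin{equation}\label{eq:u}
u_k=2r_k-r_{k-1}-r_{k+1},\qquad k=1,\dots,n-1.
\end{equation}
Equivalently, $u_k$ is the average of $I(X_i;X_j|\bm X^{\bm a})$ over $|\bm a|=k-1$ and distinct $i,j\notin\bm a$.

By a \emph{metric} we mean a linear combination of subset entropies that is invariant under permutations of the variables and vanishes when they are independent. Han~\cite{han} showed that the metrics are the sums $\phi=\sum_kc_ku_k$, and that $\phi\ge0$ on all systems if and only if
\begin{equation}\label{eq:han}
c_k\ge0\quad\text{for all }k.
\end{equation}
The total correlation $\TC$, dual total correlation $\DTC$, S-information $\Sigma$, O-information $\Omega$~\cite{oinfo}, and Tononi--Sporns--Edelman complexity $\TSE$~\cite{tse} correspond, respectively, to
\begin{equation}
c_k=n-k,\quad k,\quad n,\quad n-2k,\quad \tfrac12k(n-k).
\end{equation}
Entropic conjugation exchanges $u_k$ and $u_{n-k}$~\cite{conjugation}.

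\begin{definition}\label{def:spin}
A \emph{spin system} is a finite family of spins $\sigma_v\in\{0,1\}$ with distribution
\begin{equation}
p(\bm\sigma)\propto\exp\sum_{\bm g}\theta_{\bm g}(\bm\sigma^{\bm g}),
\end{equation}
together with a partition of all the spins into non-empty parts $X_1,\dots,X_n$. Each $\theta_{\bm g}$ is a real function of a group $\bm g$ of spins. The system has \emph{order} $m$ if all groups satisfy $|\bm g|\le m$. It is \emph{unfrustrated} if, after exchanging $0$ and $1$ at some spins, every $\theta_{\bm g}$ is supermodular:
\begin{equation}
\theta_{\bm g}(\bm x\vee\bm y)+\theta_{\bm g}(\bm x\wedge\bm y)\ge\theta_{\bm g}(\bm x)+\theta_{\bm g}(\bm y),
\end{equation}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
\end{definition}

Since every spin belongs to a part, these systems are fully observed. We speak of \emph{single spins} when each part has one spin.

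Systems of order two, or \emph{pairwise} systems, are Ising models with arbitrary site-dependent fields. They are unfrustrated exactly when no cycle has an odd number of negative couplings~\cite{harary}. At higher orders, the definition admits terms that reward a group for being unanimous, as in Ref.~\cite{robiglio}, and excludes terms that reward its parity.

\vspace{.4cm}
\paragraph{The cone of unfrustrated systems.}

For $k=1,\dots,n-2$ we introduce the metrics
\begin{equation}\label{eq:B}
B_k:=\sum_{j=k+1}^{n-1}(n-j)(u_k-u_j),
\end{equation}
which compare one entry of the profile with a weighted mean of the later ones. Let $\mathcal F_n$ be the cone defined by $B_1,\dots,B_{n-2}\ge0$ and $u_{n-1}\ge0$. Our main result is that these are the only linear constraints on the profile of an unfrustrated Ising model.

\begin{theorem}\label{th:cone}
Let $n\ge3$.
\begin{itemize}
\item[(i)] The profile of every unfrustrated pairwise system with $n$ parts lies in $\mathcal F_n$. Every interior point of $\mathcal F_n$ is the profile of such a system, whose parts may contain many spins.
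\item[(ii)] A metric $\phi=\sum_kc_ku_k$ is non-negative on all unfrustrated pairwise systems if and only if
\begin{equation}\label{eq:criterion}
2\sum_{j<k}c_j+(n-k+1)\,c_k\ge0\quad\text{for all }k.
\end{equation}
The criterion is the same if only systems of single spins are considered.
\end{itemize}
\end{theorem}

The cone $\mathcal F_n$ is simplicial, with extreme rays
\begin{equation}\label{eq:rays}
\bm v^{(k)}=(\underbrace{2,\dots,2}_{k-1},\,n-k+1,\,0,\dots,0).
\end{equation}
The ray $\bm v^{(k)}$ is approached by a star, in which a rarely active hub drives noisy leaves and $k$ leaves are just enough to detect its activity. The inequalities $B_k\ge0$ are obtained from Ruozzi's theorem on the Bethe approximation~\cite{ruozzi}. Thus, any linear constraint on the profile that holds for stars also holds for every unfrustrated Ising model, on any graph and at any temperature.

\vspace{.4cm}
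\paragraph{Witnesses of frustration.}

If a metric satisfies Eq.~\eqref{eq:criterion}, then a negative value certifies that a pairwise system is frustrated. By Th.~\ref{th:cone}, these witnesses are exactly the non-negative combinations of $B_1,\dots,B_{n-2}$ and $u_{n-1}$. The next result compares them with the familiar metrics.

\begin{corollary}\label{cor:witness}
Let $n\ge3$.
\begin{itemize}
\item[(a)] Within the simplex $\{\bm u\ge0:\sum_ku_k=1\}$, the cone $\mathcal F_n$ occupies a fraction $1/C_{n-1}$ of the volume, where $C_{n-1}=\frac1n\binom{2n-2}{n-1}$ is a Catalan number.
\item[(b)] On $\mathcal F_n$ one has $\Omega\ge0$, with equality only for constant profiles. Hence only constant profiles lie in $\mathcal F_n$ together with their conjugates.
\item[(c)] Unfrustrated pairwise systems of $n$ single spins have $\TSE\le(1+o(1))\,n^2/10$ bits. Frustrated ones reach the general maximum of $(1+o(1))\,n^2/8$ bits.
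\end{itemize}
\end{corollary}

The O-information is therefore one witness among many. Being skew-symmetric, it excludes half of the simplex, whereas the $B_k$ exclude all but an exponentially small fraction of it. For $n=8$, only one part in $429$ remains. Already for $n=4$, the profile $(1,2,0)$ has $\Omega>0$ and $B_1<0$.

Other natural candidates fail. For $n\ge4$, neither the interaction information, with $c_k=(-1)^{k+1}\binom{n-2}{k-1}$, nor its negative satisfies Eq.~\eqref{eq:criterion}. Among the skew-symmetric metrics $u_k-u_{n-k}$ with $k<n/2$, only the first one does.

The conjugates of the inequalities $B_k\ge0$ state that $r_k/k$ is concave. Interestingly, inequalities of this form also arise for averaged holographic entropies, where the extremal examples are again stars~\cite{czech,fadel}.

The same method classifies the directed quantities that single out a target~\cite{directed}. Consider a system with parts $X_1,\dots,X_n,Y$. For $k=1,\dots,n$, let $d_k$ be the average of $I(Y;X_j|\bm X^{\bm a})$ over $|\bm a|=k-1$ and $j\notin\bm a$.

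\begin{proposition}\label{prop:directed}
The quantity $\sum_kc_kd_k$ is non-negative on all unfrustrated pairwise systems if and only if $\sum_{j<k}c_j+(n-k+1)c_k\ge0$ for all $k$.
\end{proposition}

Both full observation and the absence of frustration are essential in Th.~\ref{th:cone}.

\begin{proposition}\label{prop:limits}
Han's criterion~\eqref{eq:han} is necessary for a metric to be non-negative on either of the following classes:
\begin{itemize}
\item[(a)] $n$ single spins of an unfrustrated Ising model that has one further, unobserved spin;
\item[(b)] pairwise systems with $n$ parts of arbitrary size and couplings of arbitrary sign.
\end{itemize}
\end{proposition}

\vspace{.4cm}
\paragraph{Reading the order of the interactions.}

When $\Sigma$ and $\TC$ are expanded in interaction informations, groups of size $m$ receive weights $m$ and $1$, respectively~\cite{menesse}. This suggests reading $\Sigma/\TC$ as a typical order. However, the terms of the expansion have both signs, and pairwise Hamiltonians generate terms of all sizes. Our second theorem shows that, without frustration, the ratio nevertheless bounds the order of the Hamiltonian from below.

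\begin{theorem}\label{th:order}
Let $2\le m\le n$. Every unfrustrated system of $n$ single spins and order $m$ satisfies, for $k=1,\dots,n-1$,
\begin{equation}\label{eq:cumulative}
\sum_{j\le k}u_j\ \ge\ \frac1\ee\,\frac{\binom{k}{m-1}}{\binom{n-1}{m-1}}\sum_{j=1}^{n-1}u_j .
\end{equation}
Over all such systems with $\TC>0$,
\begin{equation}\label{eq:ratio}
m\ \le\ \sup\frac{\Sigma}{\TC}\ \le\ \ee\,m ,
\end{equation}
and the supremum equals $m$ if $m\le4$.
\end{theorem}

Since $\TC=(\Sigma+\Omega)/2$, this test uses only the two metrics that Ref.~\cite{conjugation} identified as computationally efficient. For example, unfrustrated single spins with $\Omega<-\Sigma/3$ must have an interaction among at least four spins. The bounds do not depend on the strength of the couplings, on the fields, or on the number of groups to which a spin belongs. We have not determined whether the supremum equals $m$ for $m\ge5$.

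\vspace{.4cm}
\paragraph{Imitating arbitrary systems with frustrated pairs.}

With frustration, the leading-order values of the usual metrics say nothing about the order of the interactions, even for single spins.

\begin{theorem}\label{th:universal}
There is an absolute constant $C$ with the following property. For every distribution $\bm X$ of $n\ge2$ bits, there is a pairwise system $\bm Y$ of $n$ single spins such that
\begin{equation}\label{eq:universal}
|r_k(\bm X)-r_k(\bm Y)|\le C\sqrt{n\log n}\quad\text{for all }k.
\end{equation}
The same bound holds for the differences in $\TC$, $\DTC$, $\Sigma$, $\Omega$, and $\TSE/n$.
\end{theorem}

These five quantities range over intervals whose length is proportional to $n$, so the error is a vanishing fraction of their range. The couplings of $\bm Y$ are long-ranged and may be very strong. The theorem does not match individual entries $u_k$, which are second differences of the $r_k$.

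\vspace{.4cm}
\paragraph{Conclusion.}

What a high-order metric can reveal about a fully observed spin system depends on the signs of its interactions. Unfrustrated pairwise couplings confine the profile to an explicit cone of exponentially small relative volume. Its facets provide, for every $n$, a complete list of linear tests, and so give a physical meaning to a basis of the space of metrics. For unfrustrated single spins with group interactions, strongly synergistic statistics require large groups. Strong frustrated couplings break this link at leading order.

Two questions remain open: the exact cone of unfrustrated systems of order $3\le m<n$, and the optimal error in Th.~\ref{th:universal}.

\appendix

\section*{Appendix}

\section{Unfrustrated pairwise systems}
\label{app:cone}

Logarithms are natural except in App.~\ref{app:frustrated}. Relabelling spins does not change entropies, so we take all terms of an unfrustrated system to be supermodular. A positive function is \emph{log-supermodular} if its logarithm is supermodular.

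We use the following result of Ruozzi~\cite[Th.~4.1]{ruozzi}. Let $Z=\sum_{\bm\sigma}\prod_\alpha\psi_\alpha(\bm\sigma^\alpha)$, where the $\psi_\alpha$ are log-supermodular functions of binary spins. For each $\alpha$ and each $v\in\alpha$, let $\pi_{\alpha v}$ be a permutation of $\{1,\dots,N\}$. Then
\begin{equation}\label{eq:cover}
\sum_{\bm\sigma^1,\dots,\bm\sigma^N}\ \prod_\alpha\prod_{l=1}^N\psi_\alpha\Big(\big(\sigma_v^{\pi_{\alpha v}(l)}\big)_{v\in\alpha}\Big)\le Z^N .
\end{equation}
For single spins, the next lemma is Ruozzi's Bethe bound evaluated at the true marginals. To allow larger parts, we repeat Vontobel's counting argument~\cite{vontobel}.

\begin{lemma}\label{lem:bethe}
Suppose that $p(\bm x)\propto\prod_{\bm a\in\mathcal R}\psi_{\bm a}(\bm x^{\bm a})$, where $\mathcal R$ is a family of sets of parts and each $\psi_{\bm a}$ is log-supermodular in the underlying spins. Then
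\begin{equation}
\TC(\bm X)\le\sum_{\bm a\in\mathcal R}\TC(\bm X^{\bm a}),
\end{equation}
where $\TC(\bm X^{\bm a})=\sum_{i\in\bm a}H(X_i)-H(\bm X^{\bm a})$.
\end{lemma}

\begin{proof}
For each $\bm a\in\mathcal R$ and $i\in\bm a$, draw an independent uniform permutation and use it in Eq.~\eqref{eq:cover} for all the spins of part $i$. Let $q$ be a distribution whose probabilities are multiples of $1/N$ and which tends to $p$ as $N\to\infty$.

Keep only those terms of the sum in which, for every $i$, the $N$ copies of part $i$ have the marginal $q_i$ as their empirical distribution. There are $\exp[N\sum_iH(X_i)+o(N)]$ such terms. In each of them, the $N$ arguments of $\psi_{\bm a}$ have empirical distribution $q_{\bm a}$ with probability $\exp[-N\,\TC(\bm X^{\bm a})+o(N)]$, as this probability is a ratio of multinomial coefficients. These events are independent for different $\bm a$. Taking expectations in Eq.~\eqref{eq:cover} and letting $N\to\infty$ gives
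\begin{equation*}
\sum_iH(X_i)+\sum_{\bm a\in\mathcal R}\big[\E\log\psi_{\bm a}-\TC(\bm X^{\bm a})\big]\le\log Z.
\end{equation*}
The claim follows from $\log Z=H(\bm X)+\sum_{\bm a}\E\log\psi_{\bm a}$.
\end{proof}

The extremal systems are a simple instance of the all-or-nothing behaviour known from sparse estimation~\cite{reeves}. For an integer $k\ge1$, a \emph{$k$-star} has a hub $W$ with $P(W=1)=\epsilon$ and a fixed number of leaves. Given $W$, each leaf independently differs from $W$ with probability $\delta=\epsilon^{1/k}<1/2$. This is a ferromagnetic Ising model with fields. Put $\lambda=\epsilon\log(1/\epsilon)/k$.

\begin{lemma}\label{lem:star}
As $\epsilon\to0$, one has $H(W)=\lambda(k+o(1))$, and any set $\bm S$ of $j$ leaves satisfies $I(W;\bm S)=\lambda(\min\{j,k\}+o(1))$.
\end{lemma}

\begin{proof}
The first claim is the expansion of the binary entropy. Let $P_w$ be the law of $\bm S$ given $W=w$, and let $P$ be its unconditional law. The upper bound follows from $I(W;\bm S)\le H(W)$ and
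\begin{equation*}
I(W;\bm S)\le\epsilon D(P_1\|P_0)\le\epsilon j\log(1/\delta)=\lambda j.
\end{equation*}
For the lower bound, let $A$ be the event that all $j$ leaves equal $1$. Then $P_1(A)\to1$ and $P(A)\le\epsilon+\delta^j\le2\delta^{\min\{j,k\}}$. By data processing,
\begin{equation*}
I(W;\bm S)\ge\epsilon D(P_1\|P)\ge\epsilon\Big[P_1(A)\log\frac1{P(A)}-\log2\Big],
\end{equation*}
which gives the claim.
\end{proof}

Note that the entropy of any set of spins of a star equals its mutual information with $W$ plus a fixed amount per leaf. The latter contribution cancels in every $u_j$ and $d_j$.

\begin{proof}[Proof of Th.~\ref{th:cone}]
\emph{The inequalities.} Fix $k\le n-2$ and $|\bm c|=k-1$. Given any value of $\bm X^{\bm c}$, the other parts form a ferromagnetic Ising model with modified fields. Apply Lemma~\ref{lem:bethe} with $\mathcal R$ the family of all pairs of these parts, absorbing each term internal to a part into one of its pairs. This yields
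\begin{equation}\label{eq:condbethe}
\TC(\bm X^{-\bm c}|\bm X^{\bm c})\le\sum_{\substack{i<j\\ i,j\notin\bm c}}I(X_i;X_j|\bm X^{\bm c}).
\end{equation}
Write $\Delta_j=r_j-r_{j-1}$, so that $u_j=\Delta_j-\Delta_{j+1}$. Averaged over $\bm c$, the left side of Eq.~\eqref{eq:condbethe} becomes
\begin{equation*}
\sum_{l=k}^n(\Delta_k-\Delta_l)=\sum_{j\ge k}(n-j)u_j,
\end{equation*}
and the right side becomes $\binom{n-k+1}2u_k=\sum_{j\ge k}(n-j)u_k$. Hence $B_k\ge0$. The inequality $u_{n-1}\ge0$ holds for every system.

\emph{The rays.} Set $B_{n-1}:=u_{n-1}$. Clearly $B_k(\bm v^{(l)})=0$ for $k>l$, and $B_l(\bm v^{(l)})>0$. For $k<l$,
\begin{equation*}
B_k(\bm v^{(l)})=-(n-l)(n-l-1)+2\sum_{j>l}(n-j)=0.
\end{equation*}
Thus the $B_k$ and the $\bm v^{(l)}$ are dual bases up to positive factors, and $\mathcal F_n$ is the cone spanned by $\bm v^{(1)},\dots,\bm v^{(n-1)}$.

\emph{The criterion.} Take a $k$-star with $n-1$ leaves, and let each spin be a part. A random set of $j$ spins contains the hub with probability $j/n$. By Lemma~\ref{lem:star}, up to terms linear in $j$,
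\begin{equation*}
r_j=\frac\lambda n\big[(n-j)\min\{j,k\}+o(1)\big].
\end{equation*}
Taking second differences gives
\begin{equation}\label{eq:starprofile}
\bm u=\frac\lambda n\big(\bm v^{(k)}+o(1)\big).
\end{equation}
The left side of Eq.~\eqref{eq:criterion} is $\sum_jc_jv_j^{(k)}$. The criterion is therefore necessary by Eq.~\eqref{eq:starprofile}, and sufficient because the $\bm v^{(k)}$ span $\mathcal F_n$. This proves (ii).

\emph{Interior points.} Use the $\bm v^{(k)}$ as coordinate axes. Let $\bm t$ have positive coordinates, and let $\mathcal B$ be a closed ball around $\bm t$ within the open orthant. For small $s>0$, let $\bm\gamma_k(s)$ be the profile of the $k$-star with small $\epsilon$ and $\lambda/n=s$. It is continuous in $s$ and equals $s\bm v^{(k)}+o(s)$.

Profiles add when independent systems are joined part by part. Hence, for large $N$ and $\bm s\in\mathcal B$,
\begin{equation*}
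\Phi_N(\bm s)=\sum_kN\bm\gamma_k(s_k/N)
\end{equation*}
is the profile of an unfrustrated pairwise system. As $\Phi_N(\bm s)\to\bm s$ uniformly on $\mathcal B$, the map $\bm s\mapsto\bm t+\bm s-\Phi_N(\bm s)$ sends $\mathcal B$ into itself for large $N$. By Brouwer's theorem it has a fixed point, at which $\Phi_N(\bm s)=\bm t$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:witness}]
(a) The entries of $\bm v^{(k)}$ sum to $n+k-1$. The volume fraction is the determinant of the normalised rays. These form a triangular matrix, so it equals
\begin{equation*}
\prod_{k=1}^{n-1}\frac{n-k+1}{n+k-1}=\frac{n!\,(n-1)!}{(2n-2)!}=\frac1{C_{n-1}}.
\end{equation*}

(b) Substitution gives $\Omega(\bm v^{(k)})=n(n-1-k)$, which vanishes only on the constant ray. Conjugation changes the sign of $\Omega$.

(c) With $y=1-k/n$ one finds, uniformly in $k$,
\begin{equation*}
\frac{\TSE(\bm v^{(k)})}{\sum_jv^{(k)}_j}=\frac{n^2}2\,\frac{1-y^3}{3(2-y)}+O(n).
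\end{equation*}
The last fraction is below $1/5$, because $5y^3-3y+1\ge1-2/\sqrt5>0$ on $[0,1]$. For single spins, $\sum_ju_j=\Delta_1-\Delta_n$ is at most one bit. This gives the first claim. It also gives the general bound of $n^2/8$ bits, whose sharpness is due to Buzzi and Zambotti~\cite{buzzi}. Since $\TSE=\sum_k(r_k-kr_n/n)$, Lemma~\ref{lem:block} below with $M=n$ and $\kappa=n/2$ provides pairwise systems within $O(n\log n)$ of that bound.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:directed}]
Condition on $\bm X^{\bm c}$ with $|\bm c|=k-1$. Apply Lemma~\ref{lem:bethe} with one set containing all the remaining sources, and one set $\{Y,X_j\}$ for each $j\notin\bm c$. The total correlation of the sources cancels, leaving
\begin{equation*}
I(Y;\bm X^{-\bm c}|\bm X^{\bm c})\le\sum_{j\notin\bm c}I(Y;X_j|\bm X^{\bm c}).
\end{equation*}
Averaging gives $\sum_{j>k}(d_k-d_j)\ge0$ for $k<n$. Up to positive factors, these functionals and $d_n$ are dual to the vectors $\bm w^{(k)}=(1,\dots,1,n-k+1,0,\dots,0)$, which have $k-1$ leading ones. The stated condition is $\sum_jc_jw^{(k)}_j\ge0$, so it is sufficient.

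Conversely, take a $k$-star with $n$ leaves, one of which is $Y$. By Lemma~\ref{lem:star}, $I(Y;\bm X^{\bm a})/\lambda$ tends to $1$ if $\bm a$ contains the hub or $|\bm a|\ge k$, and to $0$ otherwise. Hence $n\bm d/\lambda\to\bm w^{(k)}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:limits}]
Suppose that $c_k<0$. For (a), observe only the $n$ leaves of a $k$-star. By Lemma~\ref{lem:star}, $\phi=\lambda(c_k+o(1))<0$.

For (b), apply Lemma~\ref{lem:block} with $M=nN$ and $\kappa=kN$, and divide the spins uniformly at random into $n$ equal parts. The expected value of $r_j$ is $N\min\{j,k\}+O(\log N)$ bits, so that of $\phi$ is $Nc_k+O(\log N)$ bits. For large $N$, some partition therefore has $\phi<0$.
\end{proof}

\section{Interactions of higher order}
\label{app:order}

This section uses the FKG inequality~\cite{fkg}: under a log-supermodular distribution of binary spins, two increasing functions have non-negative covariance, and so do two decreasing ones. We first compare mutual information with a quantity to which this inequality applies directly.

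\begin{lemma}\label{lem:compare}
Let $X$ be a bit with probabilities $\pi_0,\pi_1>0$ and entropy $h$, and put $t=\pi_1\log(1/\pi_1)/h$. Let $Y$ have strictly positive conditional laws $P_0,P_1$ given $X$, and put $A=\sum_yP_0(y)^{1-t}P_1(y)^t$. Then
\begin{equation}
h\,(1-A)\le I(X;Y)\le\ee\,h\,(1-A).
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{equation*}
\eta(x)=\pi_0\log\frac{\pi_0+\pi_1x}{\pi_0}+\pi_1x\log\frac{\pi_0+\pi_1x}{\pi_1x}.
\end{equation*}
Let $R=P_1/P_0$, and let $\E_0$ denote expectation under $P_0$. Then $H(X|Y)=\E_0\,\eta(R)$, $A=\E_0R^t$, $\E_0R=1$, and $\eta(1)=h$.

Put $q=\pi_1x/(\pi_0+\pi_1x)$ and $\chi(q)=-q^{-1}\log(1-q)$, which is increasing in $q$. Then
\begin{equation*}
\frac{d\log\eta}{d\log x}=\frac{\chi(1-q)}{\chi(q)+\chi(1-q)}.
\end{equation*}
This decreases with $x$ and equals $t$ at $x=1$. Hence $\eta(x)\le hx^t$, which gives the lower bound.

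For the upper bound, note that $-\eta''(x)=\pi_0\pi_1/[x(\pi_0+\pi_1x)]$. The weighted arithmetic--geometric mean inequality gives $\pi_0+\pi_1x\ge(\pi_0/t)^t(\pi_1x/(1-t))^{1-t}$. Therefore $-\eta''(x)\le K\,t(1-t)x^{t-2}$, where
\begin{equation*}
K=(\pi_0/t)^{1-t}\big(\pi_1/(1-t)\big)^t .
\end{equation*}
Thus $\eta(x)-Kx^t$ is convex, and Jensen's inequality yields $I(X;Y)\le K(1-A)$.

It remains to bound $K$. Write $L_x=\log(1/\pi_x)$. From $L_1\ge\pi_0$ and $L_0\ge\pi_1$ we get $\pi_0/t\le h/\pi_1$ and $\pi_1/(1-t)\le h/\pi_0$. Hence
\begin{equation*}
K\le h\,\ee^{(1-t)L_1+tL_0}=h\,\ee^{L_0L_1/h}.
\end{equation*}
Finally, $L_0L_1\le h$~\cite{topsoe}. Indeed, $L_1\le\pi_0/\pi_1$ and $L_0\le\pi_1/\pi_0$ imply $h/(L_0L_1)=\pi_0/L_1+\pi_1/L_0\ge1$.
\end{proof}

The next lemma shares out the information about a spin among its interaction terms.

\begin{lemma}\label{lem:share}
In an unfrustrated system of single spins, let $I(X_i;\bm X^{-i})>0$, and let $\mathcal G$ be the family of groups containing $i$. There are weights $w_{\bm g}\ge0$ on $\mathcal G$, summing to one, such that for all $\bm a\not\ni i$,
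\begin{equation}
I(X_i;\bm X^{\bm a})\ge\frac1\ee\,I(X_i;\bm X^{-i})\sum_{\bm g\subseteq\bm a\cup\{i\}}w_{\bm g}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_x$ and $\E_x$ refer to the law of $\bm X^{-i}$ given $X_i=x$. Let $\theta^x_{\bm g}$ be $\theta_{\bm g}$ with spin $i$ set to $x$. By supermodularity, $f_{\bm g}=\theta^1_{\bm g}-\theta^0_{\bm g}$ is increasing. For $\mathcal A\subseteq\mathcal G$ write $f_{\mathcal A}=\sum_{\bm g\in\mathcal A}f_{\bm g}$, so that $P_1\propto P_0\,\ee^{f_{\mathcal G}}$. With $t$ as in Lemma~\ref{lem:compare} for $X=X_i$, define
\begin{equation*}
G(\mathcal A)=-(1-t)\log\E_0\,\ee^{tf_{\mathcal A}}-t\log\E_1\ee^{-(1-t)f_{\mathcal A}}.
\end{equation*}
Let $A(\bm a)$ be the quantity $A$ of that lemma for $Y=\bm X^{\bm a}$. If all groups in $\mathcal A$ lie within $\bm a\cup\{i\}$, then $f_{\mathcal A}$ is a function of $\bm X^{\bm a}$, and H\"older's inequality gives
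\begin{equation}\label{eq:holder}
A(\bm a)\le\ee^{-G(\mathcal A)}.
\end{equation}
Equality holds when $\bm a=-i$ and $\mathcal A=\mathcal G$. In particular, $G(\mathcal A)\le G(\mathcal G)$ for every $\mathcal A$.

We claim that $G$ is submodular. For $\bm g\notin\mathcal A$, the increment $G(\mathcal A\cup\{\bm g\})-G(\mathcal A)$ equals
\begin{equation*}
-(1-t)\log\E_0^{\mathcal A}\ee^{tf_{\bm g}}-t\log\E_1^{\mathcal A}\ee^{-(1-t)f_{\bm g}},
\end{equation*}
where the expectations are under the laws proportional to $P_0\ee^{tf_{\mathcal A}}$ and $P_1\ee^{-(1-t)f_{\mathcal A}}$. In both laws, each group in $\mathcal A$ contributes a convex combination of its terms $\theta^0$ and $\theta^1$. Both laws are therefore log-supermodular. Adding another group to $\mathcal A$ reweights the first by an increasing function and the second by a decreasing one. By FKG neither expectation decreases, so the increment does not increase. This proves the claim.

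Following Edmonds' greedy construction~\cite{edmonds}, add the groups of $\mathcal G$ one at a time, starting from $G(\emptyset)=0$. Let $\alpha_{\bm g}$ be the increment of $G$ when $\bm g$ is added. Then $\sum_{\bm g}\alpha_{\bm g}=G(\mathcal G)$, which is positive since $P_0\ne P_1$. Submodularity gives
\begin{equation*}
G(\mathcal A)\ge\sum_{\bm g\in\mathcal A}\alpha_{\bm g},\qquad
\alpha_{\bm g}\ge G(\mathcal G)-G(\mathcal G\setminus\{\bm g\})\ge0 .
\end{equation*}
Set $w_{\bm g}=\alpha_{\bm g}/G(\mathcal G)$ and $w=\sum_{\bm g\subseteq\bm a\cup\{i\}}w_{\bm g}\in[0,1]$. By Eq.~\eqref{eq:holder} and concavity in $w$,
\begin{equation*}
1-A(\bm a)\ge1-\ee^{-wG(\mathcal G)}\ge w\,\big(1-A(-i)\big).
\end{equation*}
Applying Lemma~\ref{lem:compare} to both sides concludes the proof.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:order}]
\emph{Upper bound.} Let $\bm a$ be a uniform set of $k$ indices other than $i$. It contains any given set of at most $m-1$ such indices with probability at least $\binom k{m-1}/\binom{n-1}{m-1}$. Also, the average of $I(X_i;\bm X^{\bm a})$ over $i$ and $\bm a$ is $\Delta_1-\Delta_{k+1}=\sum_{j\le k}u_j$. Averaging Lemma~\ref{lem:share} therefore gives Eq.~\eqref{eq:cumulative}. Summing it over $k$, and using $\sum_{k<n}\binom k{m-1}=\frac nm\binom{n-1}{m-1}$, gives $\TC\ge\Sigma/(\ee m)$.

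\emph{Lower bound.} Take the $m$ leaves of an $(m-1)$-star, together with $n-m$ independent spins. Marginals of log-supermodular laws are log-supermodular~\cite[Lemma~3.2]{ruozzi}, so the law of the leaves is given by one supermodular term of order $m$. By Lemma~\ref{lem:star}, $\TC=\lambda(1+o(1))$, and each leaf has $I(X_i;\bm X^{-i})=\lambda(1+o(1))$. Since $\Sigma=\sum_iI(X_i;\bm X^{-i})$, the ratio tends to $m$.

\emph{The case $m\le4$.} We use the standard fact that positive dependence spreads out a sum~\cite{denuit}. Let $U,V$ be increasing functions of spins with a log-supermodular law, and let $V'$ be an independent copy of $V$. For smooth convex $\varphi$, the difference $\E\varphi(U+V)-\E\varphi(U+V')$ equals
\begin{equation}\label{eq:convex}
\iint\varphi''(x+y)\,\mathrm{Cov}(1_{U>x},1_{V>y})\,dx\,dy,
\end{equation}
which is non-negative by FKG.

Fix $i$, put $\bm Y=\bm X^{-i}$, and let $\ell(x,z)=\log(1+\ee^z)-xz$, which is convex in $z$. For a suitable constant $c$,
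\begin{equation}\label{eq:loss}
H(X_i|\bm Y)=\E\,\ell\big(X_i,c+f_{\mathcal G}(\bm Y)\big).
\end{equation}
On the other hand, $H(X_i|Z)\le\E\,\ell(X_i,F(Z))$ for every variable $Z$ and function $F$.

Partition the indices other than $i$ into $\bm a$ and $\bm b$. Write $f_{\mathcal G}=f'+f''$, where $f'$ collects the groups with at most one member in $\bm b$. As $m\le4$, the groups in $f''$ have at most one member in $\bm a$. We now modify the right side of Eq.~\eqref{eq:loss} in three steps.
\begin{enumerate}
\item Evaluate $f''$ on a copy $\bm Y'$ of $\bm Y$ that is conditionally independent given $X_i$.
\item Given $(X_i,\bm Y^{\bm a})$, the function $f'$ is a constant plus a sum of increasing functions of single spins $Y_j$, $j\in\bm b$. The conditional law of these spins is log-supermodular. Replace them, one at a time, by conditionally independent copies.
\item Do the same in $f''$ with the spins $Y'_j$, $j\in\bm a$, given $X_i$ and the coordinates of $\bm Y'$ in $\bm b$.
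\end{enumerate}
By Eq.~\eqref{eq:convex}, no step increases the expectation. Hence $I(X_i;\bm Y)\le I(X_i;Z)$, where $Z$ collects the final arguments of $f'$ and $f''$. Information from conditionally independent observations is subadditive, so
\begin{align}
I(X_i;\bm X^{-i})\le{}&I(X_i;\bm X^{\bm a})+\sum_{j\in\bm b}I(X_i;X_j|\bm X^{\bm a})\nonumber\\
+{}&I(X_i;\bm X^{\bm b})+\sum_{j\in\bm a}I(X_i;X_j|\bm X^{\bm b}).
\end{align}
If $m=3$, then $f''$ involves only spins in $\bm b$, and the fourth term can be dropped. If $m=2$, then $f''=0$, and the last two terms can be dropped. In each case $m$ terms remain.

Choose $i$ uniformly, $|\bm a|$ uniformly in $\{0,\dots,n-1\}$, and then $\bm a$ uniformly. The left side averages to $\Sigma/n$, and each of the four terms averages to $\frac1n\sum_k(n-k)u_k=\TC/n$. Thus $\Sigma\le m\,\TC$.
\end{proof}

\section{Frustrated pairwise systems}
\label{app:frustrated}

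In this section entropies are in bits and logarithms are in base two. Call a distribution a \emph{ground law} if it is uniform on the minimisers of a pairwise Hamiltonian. Ground laws are zero-temperature limits of pairwise systems. Since entropy is continuous, it suffices to construct ground laws.

Our building block uses the Hamiltonian of number partitioning~\cite{mertens} and the hashing property of random subset sums~\cite{impagliazzo}. It plays the role of the random codes of Ref.~\cite{buzzi}.

\begin{lemma}\label{lem:block}
For every integer $M\ge1$ and real $\kappa\in[0,M]$, there is a ground law on $M$ spins with
\begin{equation}
|r_j-\min\{j,\kappa\}|\le\log M+5\quad\text{for all }j.
\end{equation}
All its spins are unbiased, and all but at most one are determined by the remaining spins.
\end{lemma}

\begin{proof}
Let $N=M-1$, $\kappa'=\min\{\lfloor\kappa\rfloor,N\}$, and $\rho=N-\kappa'$. Draw $\bm\xi\in\{0,1\}^N$ and $\bm z\in\{1,\dots,2^\rho\}^N$ uniformly and independently. Put $T_{\bm b}=\sum_{i\in\bm b}z_i\xi_i$, and let $T$ be the sum over all indices. Then $H(T|\bm z)\le\rho+\log M$.

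If $|\bm b|=\rho$, two independent draws of $\bm\xi$ with the same $\bm z$ give equal values of $T_{\bm b}$ with probability at most $2\cdot2^{-\rho}$. Shannon entropy dominates collision entropy, so Jensen's inequality gives $H(T_{\bm b}|\bm z)\ge\rho-1$. For $|\bm a|=\kappa'$ it follows that
\begin{align*}
\kappa'-H(\bm\xi^{\bm a}|\bm z,T)&=H(T|\bm z)-H(T_{-\bm a}|\bm z)\le\log M+1,\\
H(\bm\xi|\bm\xi^{\bm a},\bm z,T)&=\rho-H(T_{-\bm a}|\bm z)\le1 .
\end{align*}
Hence there is a value of $(\bm z,T)$ for which the conditional law of $\bm\xi$ satisfies
\begin{equation*}
(\kappa'-r_{\kappa'})+(r_N-r_{\kappa'})\le\log M+2 .
\end{equation*}
Both $r_j$ and $j-r_j$ are non-decreasing. This law therefore has $|r_j-\min\{j,\kappa'\}|\le\log M+2$ for all $j$.

Now take an independent fair sign $s_0$ and set $s_i=s_0(2\xi_i-1)$. The $M$ signs are uniform on the zeros of the pairwise Hamiltonian
\begin{equation*}
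\Big[\sum_{i=1}^Nz_is_i-\Big(2T-\sum_{i=1}^Nz_i\Big)s_0\Big]^2 .
\end{equation*}
They are unbiased, and each $s_i$ with $i\ge1$ is determined by the others. The error grows by at most three bits: one for the entropy of $s_0$, one because a subset may contain the index $0$, and one because $|\kappa-\kappa'|\le1$.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:universal}]
Extend the profile of $\bm X$ by $u_0=1-r_1$ and $u_n=r_n-r_{n-1}$. Then $(u_0,\dots,u_n)$ is a probability vector, and
\begin{equation}\label{eq:mixture}
r_k(\bm X)=\sum_{j=0}^nu_j\min\{j,k\}.
\end{equation}
Let $w=\lceil\sqrt{n\log n}\,\rceil$. Divide $\{1,\dots,n-1\}$ into $L\le n/w+1$ consecutive intervals of length $w$, the last possibly shorter. Let $\nu_l$ be the sum of $u_j$ over the $l$-th interval, and let $nx_l$ be the first element of that interval.

By rounding cumulative sums, choose non-negative integers $M_0,M_1,\dots,M_L,M_\infty$ that add up to $n$ and lie within $1$ of $nu_0,n\nu_1,\dots,n\nu_L,nu_n$, respectively. Let $\bm Y$ consist of independent blocks: $M_0$ constant spins, $M_\infty$ independent fair spins, and, for each $1\le l\le L$ with $M_l\ge1$, the system of Lemma~\ref{lem:block} with $M=M_l$ and $\kappa=x_lM_l$. This is a ground law.

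Fix $k$ and put $x=k/n$. A uniform set of $k$ spins contains a hypergeometric number $K_l$ of spins from block $l$, with mean $xM_l$ and variance at most $M_l$. By Lemma~\ref{lem:block},
\begin{equation*}
r_k(\bm Y)=xM_\infty+\sum_{l=1}^L\E\min\{K_l,x_lM_l\}+O(L\log n).
\end{equation*}
Replacing $K_l$ by its mean changes the $l$-th term by at most
\begin{equation*}
\E\big(|K_l-xM_l|-M_l|x_l-x|\big)_+\le\min\Big\{\sqrt n,\frac1{|x_l-x|}\Big\},
\end{equation*}
where we used $(y-d)_+\le y^2/(4d)$ for $d>0$. The $x_l$ are spaced by $w/n$, so these errors sum to $O(\sqrt n+(n/w)\log n)$.

Next, $M_l\min\{x,x_l\}$ differs from the contribution of the $l$-th interval to Eq.~\eqref{eq:mixture} by at most $1+\nu_lw$. Also, $|xM_\infty-ku_n|\le1$. Altogether, the error is $O(w+(n/w)\log n)$, which proves Eq.~\eqref{eq:universal}.

Finally, $nr_1(\bm Y)=n-M_0$ is within $1$ of $nr_1(\bm X)$. Moreover, $n\Delta_n(\bm Y)=\sum_iH(Y_i|\bm Y^{-i})$ lies between $M_\infty$ and $M_\infty+L$, so it is within $L+1$ of $n\Delta_n(\bm X)$. The remaining claims follow from $\TC=nr_1-r_n$, $\DTC=r_n-n\Delta_n$, $\Sigma=\TC+\DTC$, $\Omega=\TC-\DTC$, and $\TSE=\sum_k(r_k-kr_n/n)$.
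\end{proof}

\end{document}
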